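# A Statistical and Computational Analysis of Pattern Detection without Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pattern detection model of Brutzkus and Globerson, an image has $n$ patches. One patch determines the label, and the others hold spurious patterns from a dictionary of size $q$. A max-pooling network learns this task from a number of samples that does not depend on $n$. For fully connected networks, only an $O(n^2)$ upper bound was known. We ask whether these networks lack information or the ability to compute with it. For $q\le n/\mathrm{polylog}(n)$, we prove that trained two-layer leaky ReLU networks of any width stay at chance level until they see $\tilde\Omega(nq)$ samples. The same threshold holds, in squared error, for all rotation-invariant polynomials of low degree. Yet the optimal rotation-invariant learner needs only $\tilde\Theta(n)$ samples, for every $q$. Finally, more spurious patterns remove the gap: for $q\ge n^{1+\gamma}$, a rotation-invariant learner succeeds with $O(n)$ samples in polynomial time.

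## 1 Introduction

Convolutional networks (CNNs) need fewer images than fully connected networks (FCNs). Brutzkus and Globerson (2021) studied this in a model where a discriminative pattern is hidden among orthogonal spurious patterns. With $n$ patches of dimension $d$, they bounded the sample complexity of a max-pooling CNN by $O(d)$. They observed that the known guarantee for leaky ReLU FCNs and linear SVMs is of order $n^2$, and left a lower bound open.

The usual route to such a lower bound is symmetry. An FCN with Gaussian initialization behaves identically on a dataset and on any rotation of it. In effect it sees only inner products between images, and one argues that these carry too little information. Here, however, the spurious patterns come from a finite dictionary, so the inner products have a rigid combinatorial structure. This suggests a different question:

*When an FCN fails at pattern detection, is the information missing, or is it present and hard to extract?*

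Let $q$ be the number of spurious patterns. Our results are as follows.

1. **Information-Theoretic Bounds:** The best rotation-invariant learner needs between $\Omega(n)$ and $O(n\log^5 n)$ samples, for every $q$. This can be far below the dimension of the data, which is about $nq$.
2. **Generalization of Trained FCNs:** Suppose $q=o(n/\log n)$ and there are $o(nq/\log n)$ samples. Then the SVM and two-layer leaky ReLU networks have test error $1/2-o(1)$. This covers any width, gradient training from small initialization, and every KKT point of margin maximization. In particular, the $n^2$ guarantee is tight up to logarithms.
3. **Low-Degree Analysis:** No rotation-invariant polynomial of degree $D\lesssim (n/q)^{1/3}$ in the inner products correlates with the label given $o(nq/D^3)$ samples. Degree $O(\log n)$ succeeds with $O(nq\log^2n)$ samples.
4. **Large Dictionaries:** If $q\ge n^{1+\gamma}$ for a fixed $\gamma>0$, then $O(n)$ samples suffice for a polynomial-time rotation-invariant learner.

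Thus for $q$ slightly below $n$, the FCN really needs about $n^2$ samples. Rotation invariance explains only one of the two factors of $n$.

## 2 Related Work

Lower bounds from rotation invariance go back to Ng (2004), with later developments by Warmuth et al. (2021) and Ghosh et al. (2026). Li et al. (2021) and Wang and Wu (2023) used invariance to separate CNNs from FCNs on Gaussian inputs. The closest such result is by Lahoti et al. (2024), who place a signal patch at a random position in a Gaussian background. These bounds are information-theoretic. By Theorem 4.1, no bound for all invariant learners can exceed $\tilde O(n)$ in our setting. Abbe and Boix-Adserà (2022) showed, on other tasks, that symmetry can also have a computational cost.

Brutzkus et al. (2018) proved the upper bound for leaky ReLU networks by a perceptron argument. We use the same sign structure of the updates to prove a lower bound. Frei et al. (2023) characterized KKT points of these networks on nearly orthogonal data. Their orthogonality condition fails at the sample sizes of interest here.

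Schramm and Wein (2022) bounded low-degree estimation by cumulants when the noise has independent Gaussian entries. Sohn and Wein (2025) introduced orthogonal families in the latent variables, Even et al. (2025) computed cumulants by conditioning, and Kunisky et al. (2024) studied invariant polynomials. We draw on these ideas. Our noise is itself a Gram matrix, so its entries are dependent, and Lemma 6.2 is designed for this case.

Recovering a Boolean matrix from its Gram matrix or intersection graph was studied by Chen et al. (2022) and Göbel et al. (2025), with a focus on efficient algorithms. Our decoder instead searches over subsets of a small sample, in the style of Goldreich et al. (1998). Clique counting, which we use for large dictionaries, was applied to block models with many communities by Carpentier et al. (2025).

## 3 Preliminaries

**Data Generating Distribution:** Let $o_1,\dots,o_{q+2}\in\mathbb R^d$ be orthonormal, with $q\ge2$. The patterns $o_3,\dots,o_{q+2}$ are *spurious*, and $\bar o$ denotes their mean. To sample an image $x=(x[1],\dots,x[n])\in\mathbb R^{nd}$, draw a uniform label $y\in\{\pm1\}$ and a uniform position $J\in[n]$. Set $x[J]=o_1$ if $y=1$ and $x[J]=o_2$ otherwise. Fill the other positions with independent uniform spurious patterns.

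A *cell* is a pair $c=(j,o)$ of a position and a pattern. An image *lies in* $c$ if $x[j]=o$. For $w\in\mathbb R^{nd}$ we write $w_c=w[j]\cdot o$. Cells with $o\in\{o_1,o_2\}$ are *signal cells*, and the others are *spurious cells*.

The training set is $S=\{(x_a,y_a)\}_{a=1}^m$, and $(x_0,y_0)$ is an independent test sample. The signal positions are $J_0,\dots,J_m$. The Gram entry $G_{ab}=x_a\cdot x_b$ counts the cells shared by images $a$ and $b$.

**Rotation-Invariant Learners:** A learner maps $(S,x_0)$ to a possibly random real number, whose sign is its prediction. It may know $n$ and $q$. It is *invariant* if the law of its output is unchanged when the same orthogonal map of $\mathbb R^{nd}$ is applied to all images. Every rule that uses only $G$ and the training labels is invariant. So is an FCN trained by gradient descent or SGD from a spherically symmetric first layer (Ng, 2004; Li et al., 2021).

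**Conventions and Tools:** Asymptotics are for $n\to\infty$, and $\Lambda=\log n$. The letter $C$ denotes absolute constants, which may change between occurrences. Besides the inequalities of Bernstein and McDiarmid, we use two tail bounds.

- **(T1)** A binomial variable with mean $\mu$ is at least $t$ with probability at most $2^{-t}$, whenever $t\ge6\mu$.
- **(T2)** (Tropp, 2012.) Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, whose expectation has spectrum in $[\mu,\mu']$. For $0<\delta<1$, the sum has spectrum in $[(1-\delta)\mu,(1+\delta)\mu']$ except with probability at most $2pe^{-\delta^2\mu/(3R)}$.

**Lemma 3.1.** *Let $\tilde x=x-\mathbb Ex$ and $\Sigma=\mathbb E\tilde x\tilde x^\top$. The nonzero eigenvalues of $\Sigma$ are $\frac{1-1/n}{q}$, $\frac1{2n}$ and $\frac{1/2+1/q}{n}$. Every image satisfies $\tilde x^\top\Sigma^{+}\tilde x=n(q+1)-1$. Moreover, $\tilde x_a\cdot\tilde x_b=G_{ab}-\|\mathbb Ex\|^2$.*

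*Proof.* Let $g=(o_1+o_2)/2-\bar o$. Then $\mathbb Ex[j]=\bar o+g/n$, and
$$\tilde x[j]=1_{J\ne j}\,(x[j]-\bar o)+1_{J=j}\,y\,\tfrac{o_1-o_2}{2}+\big(1_{J=j}-\tfrac1n\big)g .$$
The three components are uncorrelated. They span orthogonal subspaces of dimensions $n(q-1)$, $n$ and $n-1$, all orthogonal to $\mathbb Ex$. Each has constant length and is isotropic in its subspace, with the stated variance. Hence each contributes its dimension to $\tilde x^\top\Sigma^+\tilde x$. ∎

## 4 Information-Theoretic Bounds

We first determine what invariance costs when computation is free.

**Theorem 4.1.**

1. *Every invariant learner errs with probability at least $\frac12(1-\frac1n)^m$.*
2. *Fix $\varepsilon>0$. For all large $n$ and every $q\ge2$, some invariant learner errs with probability at most $\varepsilon$ using $O_\varepsilon(n\log^5n)$ samples.*

*Proof.* Condition on $J_0=j$ and on the event that $J_a\neq j$ for all $a\ge1$. This event has probability $(1-1/n)^m$. The reflection that exchanges $o_1$ and $o_2$ at position $j$ fixes every training image. It preserves the conditional law of $x_0$ and flips its label. By invariance, the conditional error is exactly $1/2$. This proves part 1. Part 2 is proved in Appendix A. ∎

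The learner in part 2 works indirectly. Each cell is a group of images whose inner products are raised by $1$, against noise of variance about $n/q$. Such a group stands out once it has somewhat more than $n/q$ members. With $m=\tilde O(n)$ and $q\ll n$, the signal cells are much too small to stand out. The spurious cells have $m/q$ members, which is just enough. The learner therefore finds all the spurious cells and subtracts them from $G$, which leaves only the signal. This search takes time $\exp(\tilde O(n/q))$.

## 5 Generalization Analysis of Trained FCNs

We now show that trained networks are far from this optimum. The proof uses only the following property of their weights.

**Definition 5.1.** A function $F$ is *$(\alpha,\rho)$-coherent* with $S$ if it is a positive multiple of $\sum_i c_i\psi_i(w_i\cdot x)$, where:

- $c_i\ge0$ and $\sum_ic_i=1$;
- all difference quotients of each $\psi_i:\mathbb R\to\mathbb R$ lie in $[\alpha,1]$;
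- for some nonzero $\lambda\in\mathbb R_{\ge0}^m$ and all $i$,
$$w_i=u_i+\sum_{a=1}^m\beta_{ia}y_ax_a,\qquad \alpha\lambda_a\le\beta_{ia}\le\lambda_a,\qquad\|u_i\|\le\rho\sqrt n\,\|\lambda\|.$$

**Theorem 5.2.** *Fix $\alpha\in(0,1]$. Assume that $q=o(n/\log n)$, $m=o(nq/\log n)$ and $\rho=o(1)$. With probability $1-o(1)$ over $S$, every $(\alpha,\rho)$-coherent function has test error at least $1/2-o(1)$.*

Before the proof, we explain which learners this covers. Let $\psi(t)=\max\{\alpha t,t\}$, and consider a network $\sum_iv_i\psi(w_i\cdot x)$ of any width. Put $s_i=\operatorname{sign}v_i$ and $\psi_i(t)=s_i\psi(s_it)$. The network then equals $\sum_i|v_i|\psi_i(s_iw_i\cdot x)$.

*Gradient training.* Fix $|v_i|=v$, as Brutzkus et al. (2018) do, and take any nonincreasing loss $\ell$ of the margin. A step of size $\eta$ on example $a$ adds $\eta v|\ell'|\psi'\,y_ax_a$ to $s_iw_i$. Only the factor $\psi'\in[\alpha,1]$ depends on $i$. So the iterates are coherent, with $\lambda_a$ the accumulated value of $\eta v|\ell'|$ and $u_i$ the signed initial weight. This holds for any batches, step sizes and stopping time. For hinge-loss SGD with $U$ nonzero updates we have $\|\lambda\|\ge\eta v\sqrt U$, so initial norms $o(\eta v\sqrt{nU})$ suffice.

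*Margin maximization in both layers.* Every KKT point satisfies $w_i=v_i\sum_a\lambda_a\psi'_{ia}y_ax_a$ with $\lambda_a\ge 0$ and $\psi'_{ia}\in[\alpha,1]$. It is therefore $(\alpha,0)$-coherent, with $c_i\propto v_i^2$. These points include the limit directions of gradient flow on the logistic loss, once the loss is small enough (Lyu and Li, 2020).

*The SVM.* The hard-margin SVM is $(1,0)$-coherent.

*Proof of Theorem 5.2.* Let $\sigma^2=n/q$, which tends to infinity. The proof has three parts. First we show that the spurious patterns of a test image create noise of size $\sigma$ in every direction spanned by the training images. Next we show that the discriminative pattern moves the output by only $o(\sigma)$. Finally we show that coherent neurons cannot cancel each other's noise, so the output is rarely within $o(\sigma)$ of zero.

**Part 1: Properties of the Training Set.** Let $\zeta_j\in\mathbb R^{nd}$ equal $o-\bar o$ at position $j$ and zero elsewhere, where $o$ is a fresh uniform spurious pattern. Given $S$, let $\Gamma_j$ be the covariance matrix of $(x_a\cdot\zeta_j)_{a=1}^m$. Put $\phi(t)=\min\{t^2,|t|^3\}$.

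**Lemma 5.3.** *With probability $1-o(1)$, the following hold.*

1. *$\max_j\|\Gamma_j\|=o(\sigma^2)$ and $\sum_j\Gamma_j\preceq2\sigma^2I$. Also, $\sum_{j\ne j_0}\Gamma_j\succeq\frac{\sigma^2}4I$ for every $j_0$.*
2. *$\sum_j\mathbb E\,\phi(w\cdot\zeta_j/\sigma)=o(1)$, uniformly over $w=\sum_a\beta_ax_a$ with $\|\beta\|\le1$.*

The proof is in Appendix B. Fix such an $S$ and a coherent $F$. By rescaling $F$ and the $\psi_i$, we may assume that $F=\sum_ic_i\psi_i(w_i\cdot x)$ and $\|\lambda\|=1$. All estimates below are uniform in $F$.

**Part 2: Removing the Initialization and the Signal.** Replace $u_i\cdot x$ by the constant $u_i\cdot\mathbb Ex$, and absorb this constant into $\psi_i$. Call the result $F_1$, and from now on write $w_i=\sum_a\beta_{ia}y_ax_a$. Lemma 3.1 gives $\|\Sigma\|\le1/q$, so $\mathbb E|F(x_0)-F_1(x_0)|\le\rho\sigma$.

Let $x^\circ$ be $x_0$ with its signal patch set to zero. Then
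$$\mathbb E|F_1(x_0)-F_1(x^\circ)|\le\mathbb E\sum_{a\ge1:\,J_a=J_0}\lambda_a=\frac{\|\lambda\|_1}n\le\frac{\sqrt m}{n}=o(\sigma).$$
The label $y_0$ is independent of $x^\circ$. By Markov's inequality, for each fixed $\tau>0$ the test error of $F$ is at least
$$\tfrac12-\mathbb P\big(|F_1(x^\circ)|\le\tau\sigma\big)-o(1).\tag{1}$$

**Part 3: Anti-Concentration.** Condition on $J_0$. Then $x^\circ$ is distributed as a constant plus the independent sum $\sum_{j\ne J_0}\zeta_j$.

Let $g_i$ be the convolution of $t\mapsto\psi_i(\sigma t)/\sigma$ with a fixed smooth density supported on $[-\tau,\tau]$. This changes the function by at most $\tau$ and keeps its slopes in $[\alpha,1]$. Let $\Phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2\tau,2\tau]$ and zero outside $[-3\tau,3\tau]$. The first three derivatives of $g_i$ and $\Phi$ are $O_\tau(1)$. Put
$$\Psi(t)=\Phi\Big(\sum_ic_ig_i(t_i)\Big).$$
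The probability in (1) is at most $\mathbb E\Psi(t)$, evaluated at $t_i=w_i\cdot x^\circ/\sigma$.

We claim that the second-order Taylor remainder of $\Psi$ for an increment $h$ is $O_\tau(\sum_ic_i\phi(h_i))$. If all $|h_i|\le1$, this follows from the chain rule and Hölder's inequality. In general, set the coordinates with $|h_i|>1$ to zero. Since $\sum_i c_i=1$, this changes both $\Psi(t+h)$ and its Taylor polynomial by $O_\tau(\sum_{|h_i|>1}c_ih_i^2)$. The claim follows.

Following Lindeberg, replace the $\zeta_j$ one at a time by independent centered Gaussians $\zeta_j'$ with the same covariances. The Taylor polynomials have equal expectations, so $\mathbb E\Psi$ changes by at most
$$O_\tau(1)\max_i\sum_j\mathbb E\big[\phi(w_i\cdot\zeta_j/\sigma)+|w_i\cdot\zeta'_j/\sigma|^3\big]=o(1).$$
The first term is bounded by Lemma 5.3(2). The second is bounded by Lemma 5.3(1), because the normalized variances are each $o(1)$ and sum to at most $2$.

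After the replacement, $(x_a\cdot x^\circ)_{a=1}^m$ is Gaussian with covariance at least $\sigma^2I/4$. We can therefore write it as $\frac\sigma2\xi\,(\lambda_ay_a)_a$ plus an independent vector, with $\xi\sim N(0,1)$. As a function of $\xi$, each $t_i$ has slope $\frac12\sum_a\beta_{ia}\lambda_a\ge\alpha/2$. Hence $\sum_ic_ig_i(t_i)$ has slope at least $\alpha^2/2$, and it lies in $[-3\tau,3\tau]$ with probability at most $5\tau/\alpha^2$.

By (1), the test error is at least $\frac12-5\tau/\alpha^2-o(1)$. Since $\tau$ was arbitrary, the theorem follows. ∎

## 6 Low-Degree Analysis

Could a different architecture or optimizer close the gap between Sections 4 and 5? We study this for the class of all low-degree invariant predictors. Define
$$\mathrm{Corr}_D=\sup_f\frac{\mathbb E[y_0f]}{\sqrt{\mathbb Ef^2}},$$
where $f$ ranges over polynomials of degree at most $D$ in $(G_{ab})_{0\le a<b\le m}$. The coefficients may be arbitrary functions of the training labels. Every such $f$ satisfies $\mathbb E(f-y_0)^2\ge1-\mathrm{Corr}_D^2$.

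**Theorem 6.1.** *Let $2\le q\le n$.*

1. *For all $m$ and all $1\le D\le n/8$,*
$$\mathrm{Corr}_D^2\le\frac{CD^3m}{nq}\,\max\Big\{1,\frac{CD^3q}{n}\Big\}^{D-1}.$$
2. *For fixed $\varepsilon>0$ and large $n$, some $f$ of degree $O_\varepsilon(\log n)$ has $\mathbb E(f-y_0)^2\le\varepsilon$ with $m=O_\varepsilon(nq\log^2n)$.*

When $CD^3\le n/q$, part 1 shows that constant correlation requires $\Omega(nq/D^3)$ samples. When $q=n$, it rules out $m\le n^{2-\delta}$ for every fixed $\delta>0$ and $D=o(\log n/\log\log n)$.

The theorem also applies directly to FCNs with a polynomial activation, fixed depth, any width and Gaussian initialization. After $T$ gradient steps on the squared loss, the output is a polynomial of degree $e^{O(T)}$ in the pixels. Its mean over the initialization is invariant, and hence is a polynomial in $G$ by the first fundamental theorem for the orthogonal group (Weyl, 1939). Averaging cannot increase the squared error. So if $T=o(\log n)$, $q\le n^{1-\delta}$ and $m\le(nq)^{1-\delta}$, these networks have squared error at least $1-o(1)$.

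*Proof of Theorem 6.1.* The upper bound is proved in Appendix D. We prove the lower bound in three parts. We first control the mean derivatives of a polynomial under dependent additive noise. We then find such noise inside $G$, and finally bound the relevant cumulants.

Write $\kappa$ for joint cumulants. Tensors carry the Euclidean norm unless marked otherwise. For a bounded random variable $\xi$, a bounded random vector $Z$ and a polynomial $g$, we use the classical cumulant expansion (Barbour, 1986):
$$\mathbb E[\xi g(Z)]=\sum_{s\ge0}\frac1{s!}\big\langle\kappa(\xi,\underbrace{Z,\dots,Z}_{s}),\ \mathbb E\nabla^sg(Z)\big\rangle.\tag{2}$$
It follows by comparing Taylor coefficients in $t$ for $g(Z)=e^{t\cdot Z}$.

**Part 1: A Bound for Dependent Noise.**

**Lemma 6.2.** *Let $G=Y+Z_1+\dots+Z_D$ be a sum of independent bounded vectors in $\mathbb R^N$. Suppose each $Z_i$ is centered, with covariance $V_i\succeq\nu^2I$. View its cumulant tensor of order $s+1$ as a linear map $K_{i,s}:(\mathbb R^N)^{\otimes s}\to\mathbb R^N$, and suppose that*
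$$\|V_i^{-1}K_{i,s}\|_{\rm op}\le s!\,b^{s-1}\qquad(2\le s\le D).$$
*Let $z=\min\{1,\nu/(6b)\}$. Then every polynomial $f$ of degree at most $D$ satisfies, for all $r\ge0$,*
$$\|\mathbb E\nabla^rf(G)\|\le z^{-D}(2z/\nu)^r\sqrt{\mathbb Ef(G)^2}.$$

*Proof.* Let $A=\sqrt{\mathbb Ef(G)^2}$ and $\hat Z_i=V_i^{-1/2}Z_i$. For $0\le k\le D$, define
$$M_{k,r}=\mathbb E\big[\hat Z_1\otimes\dots\otimes\hat Z_k\otimes\nabla^rf(G)\big].$$
We show that $\|M_{k,r}\|\le B_{k,r}:=Az^{k-D}(2z/\nu)^r$. The lemma is the case $k=0$.

The entries of $\hat Z_1\otimes\dots\otimes\hat Z_k$ are orthonormal random variables. Bessel's inequality therefore gives $\|M_{k,0}\|\le A\le B_{k,0}$. If $k+r>D$, then $\nabla^rf$ is zero or has degree less than $k$. Each of its monomials then omits one of $Z_1,\dots,Z_k$, so $M_{k,r}=0$.

Now let $r\ge1$ and $k+r\le D$. Apply (2) to $Z_{k+1}$, conditionally on the other summands, taking $\xi$ to be a coordinate of $Z_{k+1}$ and $g$ an entry of $\nabla^{r-1}f$. With each operator acting on the corresponding tensor factors, this gives
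$$V_{k+1}^{1/2}M_{k+1,r-1}=V_{k+1}M_{k,r}+\sum_{s=2}^D\frac1{s!}K_{k+1,s}M_{k,r-1+s}.$$
Multiplying by $V_{k+1}^{-1}$ yields
$$\|M_{k,r}\|\le\nu^{-1}\|M_{k+1,r-1}\|+\sum_{s=2}^Db^{s-1}\|M_{k,r-1+s}\|.$$
We induct downward on $k+r$, and upward on $r$ when $k+r$ is fixed. The first term is at most $B_{k,r}/2$. Since $2zb/\nu\le1/3$, the sum is at most $B_{k,r}\sum_{s\ge2}3^{1-s}=B_{k,r}/2$. ∎

**Part 2: Decomposing the Gram Matrix.** Split the positions into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $I$ be the half containing $J_0$. Condition on $I$, on the training labels, on which $J_a$ lie in $I$, and on the values of those $J_a$ that do not. The labeled images remain independent, $y_0$ remains uniform, and each unrevealed $J_a$ is uniform on $I$.

We regard pairs $e=\{a,a'\}$ of distinct images as edges, and put $B_j(e)=x_a[j]\cdot x_{a'}[j]$. Thus $G=\sum_jB_j$. Divide the positions outside $I$ into $D$ nearly equal blocks. Their sizes satisfy $n_i\ge\max\{4,n/(4D)\}$. Let $Z_i$ be the centered sum of the $B_j$ over block $i$, and let $Y=G-\sum_iZ_i$.

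Each $Z_i$ depends only on the spurious patterns in its block. Up to a constant, $Y=\sum_{j\in I}B_j$. Hence $(y_0,Y),Z_1,\dots,Z_D$ are independent.

**Part 3: Bounding the Cumulants.** Let $\kappa_r=\kappa(y_0,G,\dots,G)$, with $r$ copies of $G$.

**Lemma 6.3.** *Under this conditioning, the hypotheses of Lemma 6.2 hold with*
$$\nu^2=\frac n{16Dq},\qquad b=CD\max\Big\{1,\frac{\sqrt m}q\Big\}.$$
*Furthermore, $\|\kappa_r\|\le48\,r!\,(\sqrt m/q)\,b^{r-1}$ for $1\le r\le D$.*

The proof is in Appendix C. Applying (2) with $\xi=y_0$, and then both lemmas, we obtain conditionally
$$|\mathbb E[y_0f]|\le48\frac{\sqrt m}q\,z^{-D}\sum_{r\ge1}b^{r-1}\Big(\frac{2z}\nu\Big)^r\sqrt{\mathbb Ef^2}\le144\,z^{1-D}\frac{\sqrt m}{q\nu}\sqrt{\mathbb Ef^2}.$$
Jensen's inequality removes the conditioning. Thus
$$\mathrm{Corr}_D^2\le \frac{CDm}{nq}\,z^{2-2D},\qquad z^{-2}\le\max\Big\{1,\frac{CD^3q}n,\frac{CD^3m}{nq}\Big\}.$$
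If the last entry of the maximum exceeds $1$, the claimed bound follows from $\mathrm{Corr}_D\le1$. Otherwise that entry can be dropped. ∎

## 7 Comparison across Learners and Dictionary Sizes

Take a full dictionary, $q=d-2$, with $d\le n/\mathrm{polylog}(n)$. The sample complexities are then as follows.

| Learner | Samples |
|---|---|
| Max-pooling CNN (Brutzkus and Globerson, 2021) | $O(d)$ |
| Best invariant learner | $\tilde\Theta(n)$ |
| Invariant polynomials of polylogarithmic degree (squared error) | $\tilde\Theta(nd)$ |
| SVM | $\tilde\Theta(nd)$ |
| Leaky ReLU FCNs of Section 5 | $\tilde\Omega(nd)$ |

One might expect the gap between $n$ and $nq$ to keep growing with the dictionary. Instead it disappears soon after $q$ passes $n$, because images then rarely share a spurious cell.

**Proposition 7.1.** *Fix $\gamma\in(0,1]$ and $\varepsilon>0$. If $q\ge n^{1+\gamma}$ and $n$ is large, then a polynomial-time invariant learner errs with probability at most $\varepsilon$ using $O_{\gamma,\varepsilon}(n)$ samples.*

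*Proof.* Let $t=\lceil3/\gamma\rceil$, and fix an integer $k>2t/\gamma^2$. Join two images if $G_{ab}\ge1$. Predict $+1$ exactly when $x_0$ forms a clique with $k$ positive training images.

Take $m=Ln$. For a large constant $L$, the signal cell of $x_0$ contains at least $k$ training images with probability at least $1-\varepsilon$. This handles positive test images.

Suppose $y_0=-1$. The expected number of spurious cells containing more than $t$ images is at most $nq((m+1)/q)^{t+1}=O(n^{2-\gamma t})=o(1)$. So it suffices to count cliques in which each spurious cell contains at most $t$ images.

The expected number of $k$-tuples of positive images that occupy exactly $r$ signal cells is $O(m^kn^{r-k})=O(n^r)$. Fix such a tuple, and choose one representative from each signal cell. Expose the spurious patterns of $x_0$, then of the representatives, and then of the other images.

The $i$th representative must share spurious cells with $i$ earlier images. It must therefore lie in at least $i/t$ of the at most $kn$ spurious cells they occupy. This has probability at most $(kn/q)^{i/t}$. Each of the other $k-r$ images is joined to $x_0$ with probability at most $n/q$. The expected number of cliques with a given $r$ is thus $O(n^{\theta})$, where
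$$\theta=r-\frac{\gamma r^2}{2t}-\gamma(k-r)\le 2r-\frac{\gamma r^2}{2t}-\gamma k\le\frac{2t}\gamma-\gamma k<0 .$$
Summing over $r\le k$ completes the proof. ∎

## 8 Discussion

For dictionaries somewhat smaller than the number of patches, trained leaky ReLU FCNs need about $nq$ images, although the inner products of about $n$ images already determine the answer. The same barrier stops every low-degree invariant predictor.

Several questions remain. Theorem 6.1 concerns squared error and polynomials. It is evidence of hardness for general efficient invariant learners, and not a proof of it; low-degree predictions can fail (Jia and Vijayaraghavan, 2026). Theorem 5.2 does not cover plain ReLU networks, or training in which the weights stay close to a large initialization. Finally, we do not know whether gradient-trained FCNs attain the $O(n)$ rate throughout the range of Proposition 7.1.

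## A Proof of Part 2 of Theorem 4.1

For a set $T$ of $s$ training images, let $w_T$ be their mean. Let $v_T=w_T-(\bar o,\dots,\bar o)$, and define the score $h_T(x)=v_T\cdot x$. Then
$$h_T(x)=w_T\cdot x-\frac{n-1}q,\qquad\|v_T\|^2=\|w_T\|^2-\frac{n-2}q.$$
Both quantities can be computed from $G$, so the learners below are invariant. We consider three ranges of $q$.

### A.1 The case $q<\Lambda^5$

Use the hard-margin SVM. The data are separated by $w^*=(o_1-o_2,\dots,o_1-o_2)$. By Carathéodory's theorem, the SVM solution on $m+1$ samples is a nonnegative combination of at most $n(q+2)$ signed support vectors. Deleting any other sample leaves the solution unchanged. By exchangeability, the error is at most $n(q+2)/(m+1)$. This bound holds for every $q$.

### A.2 The case $q>n/\Lambda^3$

Let $s=\lceil C\Lambda^4\rceil$, and take a batch $A$ of $4ns$ images. Each choice of $s$-subsets $T_1,\dots,T_n\subseteq A$ defines a hypothesis, which predicts $+1$ exactly when $\max_jh_{T_j}(x)>1/2$. There are $\exp(O(n\Lambda^5))$ hypotheses. Output one that is consistent with a fresh batch $B$ of size $O_\varepsilon(n\Lambda^5)$. By a union bound, with probability $1-o(1)$ every consistent hypothesis has error at most $\varepsilon/2$.

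It remains to show that a consistent hypothesis exists. With probability $1-o(1)$, each cell $(j,o_1)$ contains at least $s$ images of $A$. Let $T_j$ be the first $s$ of them. Condition on the signal cells of $A$ and on an independent image $x$. Then
$$s\,w_{T_j}\cdot x=s\,x_{(j,o_1)}+\mathrm{Bin}(sn',1/q),\qquad n'\in\{n-1,n-2\}.$$
Since $n/q<\Lambda^3$, Bernstein's inequality gives $|h_{T_j}(x)-x_{(j,o_1)}|<1/2$ except with probability $n^{-4}$. A union bound over $j$ and $x\in B$ shows that this hypothesis is consistent with probability $1-o(1)$.

### A.3 The case $\Lambda^5\le q\le n/\Lambda^3$

Let $s=\lceil n\Lambda^3/q\rceil\ge\Lambda^6$. Take independent batches $A$, $B$ and $B'$, of sizes $\lceil1.1qs\rceil$, $\lceil n\Lambda^5\rceil$ and $\lceil2n\Lambda\rceil$. The learner proceeds as follows.

1. Call an $s$-subset $T\subseteq A$ *admissible* if $\|v_T\|^2\le20q/\Lambda^2$. *Accept* an admissible $T$ if at least $|B|/(2q)$ images of $B$ have $h_T\ge0.9$.
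2. Choose a maximal family $\mathcal F$ of accepted sets whose pairwise intersections have size less than $0.4s$.
3. Output the label of an image $a\in B'$ for which
$$G_{0a}-\#\{T\in\mathcal F:\ h_T(x_0)>\tfrac12\text{ and }h_T(x_a)>\tfrac12\}=1.\tag{3}$$
If there is no such image, guess.

We show that the output is correct with probability $1-o(1)$.

**Cells in $A$.** By Bernstein's inequality, with probability $1-o(1)$ every spurious cell contains between $s$ and $1.2s$ images of $A$. An image lies in two given distinct cells with probability at most $q^{-2}$. So by (T1), with probability $1-o(1)$ any two cells share $O(s/q+\Lambda)=O(s/\Lambda^5)$ images of $A$.

**Heavy and light cells.** Fix such an $A$ and an admissible $T$, and write $v=v_T$. A cell is *heavy* if $v_c>\Lambda^{-2}$, and *light* otherwise. Note that $v_c\le(w_T)_c$, which is the fraction of $T$ lying in $c$. By inclusion–exclusion, any collection of at most $\lceil2\Lambda^2\rceil$ cells satisfies
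$$\sum_c(w_T)_c\le1+O(\Lambda^4\cdot\Lambda^{-5})\le1.1.$$
Hence there are $O(\Lambda^2)$ heavy cells, and their values $v_c$ sum to at most $1.1$.

Take a fresh image $x$, and condition on its signal cell. The contribution of the light cells to $h_T(x)$ is a sum of independent terms of absolute value at most $\Lambda^{-2}$. Its variance is at most $\|v\|^2/q\le20\Lambda^{-2}$.

To bound its mean, note that $v$ sums to $-1$ over all spurious cells, and to a number in $[-1,0]$ over the spurious cells of any one position. Together with the bound on the heavy cells, this shows that the mean has absolute value at most $\Lambda^{-2}+3/q$. By Bernstein's inequality,
$$\Big|h_T(x)-\sum_{c\text{ heavy}}v_cx_c\Big|\le0.05\quad\text{except with probability }e^{-\Omega(\Lambda^2)}.\tag{4}$$

Say that $T$ *represents* $c$ if $v_c\ge0.85$. A set represents at most one cell. If $T$ represents $c$ and the inequality in (4) holds, then $h_T(x)\ge0.8$ when $x_c=1$, and $h_T(x)\le0.3$ when $x_c=0$.

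**Every accepted set represents a spurious cell.** Suppose an admissible $T$ does not. Then $h_T(x)\ge0.9$ requires that (4) fails, or that $x$ lies in two heavy cells, or that $x$ lies in a signal cell represented by $T$. The total probability is at most
$$e^{-\Omega(\Lambda^2)}+O(\Lambda^4/q^2)+1/(2n)=o(1/q).$$
By (T1), $T$ is accepted with probability at most $2^{-|B|/(2q)}=\exp(-\Omega(n\Lambda^5/q))$. There are at most $|A|^s=\exp(O(n\Lambda^4/q))$ sets, so with probability $1-o(1)$ no such set is accepted.

**Every spurious cell is represented by an accepted set.** Let $T$ consist of the first $s$ images of $A$ in a spurious cell $c$. Given which images lie in $c$, these are independent samples conditioned on $x_c=1$.

At the position of $c$, the vector $\mathbb Ev_T$ has norm at most $1$. At each other position it has squared norm $(1/2+1/q)/(n-1)^2$. Thus $\|\mathbb Ev_T\|^2\le2$.

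Next, $\mathbb E\|v_T-\mathbb Ev_T\|\le\sqrt{n/s}$, and changing one image moves $v_T$ by at most $\sqrt{2n}/s$. McDiarmid's inequality gives $\|v_T-\mathbb Ev_T\|\le3\sqrt{n\Lambda/s}$ except with probability $n^{-4}$. In that case $\|v_T\|^2\le4+18q/\Lambda^2$, so $T$ is admissible.

Finally, $(v_T)_c=1-1/q$. By (4), a fresh image has $h_T\ge0.9$ with probability at least $0.9/q$. So $T$ is accepted except with probability $e^{-\Omega(|B|/q)}$. A union bound covers all $nq\le n^2$ cells.

**Conclusion.** Two sets representing the same spurious cell share at least $1.7s-1.2s=0.5s$ images. Two sets representing different cells share at most $0.3s+o(s)$ images. Hence $\mathcal F$ contains exactly one representative of each spurious cell.

By (4) and a union bound, with probability $1-o(1)$ the thresholded scores identify all spurious cells of $x_0$ and of every image in $B'$. The left side of (3) is then the indicator that $x_a$ and $x_0$ lie in the same signal cell. Such an image exists with probability at least $1-1/n$, and its label is $y_0$. ∎

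## B Proof of Lemma 5.3

Condition on $J_1,\dots,J_m$. Let $M=C(m/q+\Lambda)$ and $M'=C(m/q^2+\Lambda)$. By (T1), except with probability $n^{-10}$, every spurious cell contains at most $M$ training images, and any two spurious cells share at most $M'$. Our assumptions give $M=o(n/\Lambda)$.

**Proof of Claim 1.** Let $X_j$ be the $m\times q$ incidence matrix between training images and spurious cells at position $j$. Then
$$\Gamma_j=q^{-1}X_j\big(I-\mathbf 1\mathbf 1^\top/q\big)X_j^\top.$$
The columns of $X_j$ have disjoint supports. So $\|\Gamma_j\|\le m/q\le n$ always, and $\|\Gamma_j\|\le M/q=o(\sigma^2)$ on the event above.

The $\Gamma_j$ are independent, and $\sum_j\mathbb E\Gamma_j=(1-1/n)(1-1/q)\sigma^2I$. Replace $\Gamma_j$ by zero when its norm exceeds $M/q$. This changes the expected sum by $o(1)$. Now apply (T2) with $\delta=1/4$. The failure probability is $2me^{-\Omega(n/M)}=o(1)$. Hence $\sum_j\Gamma_j$ has spectrum in $[(3/8-o(1))\sigma^2,\,5\sigma^2/4]$. Removing one term lowers the eigenvalues by $o(\sigma^2)$.

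**Proof of Claim 2.** For a spurious cell $c=(j,o)$, put $\tilde w_c=w_c-w[j]\cdot\bar o$. We must bound $q^{-1}\sum_c\phi(\tilde w_c/\sigma)$. Claim 1 gives
$$\sum_c\tilde w_c^2=q\,\beta^\top\Big(\sum_j\Gamma_j\Big)\beta\le2n.$$
Fix $\theta>0$ and let $H=\{c:|\tilde w_c|>\theta\sigma\}$. Then $|H|\le2q/\theta^2$. The cells outside $H$ contribute at most $2\theta$, and those in $H$ contribute at most $n^{-1}\sum_{c\in H}\tilde w_c^2$.

Let $X_H$ be the incidence matrix between training images and the cells in $H$. Gershgorin's theorem gives $\|X_H^\top X_H\|\le M+|H|M'$. Also, $|w[j]\cdot\bar o|\le\sqrt m/q$. Therefore
$$\sum_{c\in H}\tilde w_c^2\le2(M+|H|M')+\frac{2|H|m}{q^2}=O_\theta\Big(\frac mq+q\Lambda\Big)=o(n).$$
The total is at most $2\theta+o(1)$, uniformly in $\beta$, and $\theta$ is arbitrary. ∎

## C Proof of Lemma 6.3

We use two formulas, in which $\pi$ ranges over the partitions of $[t]$:
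$$\kappa(\xi_1,\dots,\xi_t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{F\in\pi}\mathbb E\prod_{i\in F}\xi_i,\qquad\sum_\pi|\pi|!\prod_{F\in\pi}|F|!=2^{t-1}t!.\tag{5}$$
The second counts the orderings of $[t]$ cut into consecutive pieces. In particular, the coefficients in the first have total absolute value at most $2^{t-1}t!$. Recall also that a joint cumulant vanishes if its arguments split into two nonempty independent groups.

We view a list $F$ of edges as a multigraph. Its rank $\operatorname{rk}F$ is the number of vertices minus the number of components. Rank is subadditive under unions. Put $R=\max\{1,\sqrt m/q\}$.

**One position.** Give each vertex an independent uniform spurious pattern, and let $B(e)$ indicate that the endpoints of $e$ agree. Let $\chi_F=\kappa(B(e):e\in F)$. Since $\mathbb E\prod_{e\in F}B(e)=q^{-\operatorname{rk}F}$, subadditivity and (5) give
$$|\chi_F|\le2^{|F|-1}|F|!\,q^{-\operatorname{rk}F}.\tag{6}$$

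Suppose $|F|\ge2$ and $\chi_F\ne0$. Then $F$ is connected. It has no vertex of degree one, since the indicator of a pendant edge is independent of the other indicators. Consequently $F$ has at most $|F|$ vertices.

Now consider position $j$, given all signal positions and labels. If some vertex $a$ of $F$ has $J_a=j$, then one of the $B_j(e)$ is constant, and their joint cumulant vanishes for $|F|\ge2$. Otherwise their joint cumulant is $\chi_F$.

**Noise cumulants.** Two distinct edges always have a vertex of degree one, so $V_i$ is diagonal. Its entries are at least
$$(n_i-2)\frac{q-1}{q^2}\ge\frac{n_i}{4q}\ge\nu^2.$$

Consider the matrix $P=V_i^{-1}K_{i,s}/s!$, with rows indexed by edges $e_0$ and columns by lists $(e_1,\dots,e_s)$. A nonzero entry involves $u\le s-1$ vertices outside $e_0$, and its multigraph has rank $u+1$. By (6), the entry has absolute value at most $4\cdot2^s(s+1)q^{-u}$. In a given row there are at most $m^us^{2s}$ such entries. Thus each row has norm at most
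$$4\cdot2^s(s+1)\,s^{s+1/2}R^{s-1}.$$

Each column has at most $s^2$ nonzero entries. Indeed, both endpoints of $e_0$ must be among the at most $s+1$ vertices of $e_1,\dots,e_s$. Applying Cauchy–Schwarz in each column shows that $\|P\|_{\rm op}$ is at most $s$ times the largest row norm. For $2\le s\le D$, this is at most $(CsR)^{s-1}\le b^{s-1}$.

**Signal cumulants.** Fix a list $H=(e_1,\dots,e_r)$. The labeled images are independent, so $\kappa_r(H)=0$ unless $H$ is connected and contains the vertex $0$. In that case $\operatorname{rk}H$ equals the number $v$ of training vertices of $H$, and $1\le v\le r$.

By independence we may replace $G$ by $\sum_{j\in I}B_j$. Apply the law of total cumulance (Brillinger, 1969), conditioning on $y_0$ and all the $J_a$. It gives
$$\kappa_r(H)=\sum_\pi\kappa\big(y_0,(W_F)_{F\in\pi}\big),\tag{7}$$
where $\pi$ partitions the list $H$, and $W_F$ is the conditional joint cumulant of the entries indexed by $F$. The outer cumulant has order at least two, so we may subtract a constant from each $W_F$.

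For $|F|\ge2$, subtracting $|I|\chi_F$ leaves
$$W_F=-\chi_F\,\big|I\cap\{J_a:a\text{ a vertex of }F\}\big|.$$
By (6), $|W_F|\le4^{|F|}|F|!\,q^{-\operatorname{rk}F}$.

For a single edge $F=\{a,a'\}$, recall that it has already been revealed whether $J_a$ and $J_{a'}$ lie in $I$. Subtracting a constant therefore leaves
$$W_F=1_{J_a=J_{a'}\in I}\,\big(1/q+1_{y_a=y_{a'}}\big).$$
For any list $Q$ of edges, the events $J_a=J_{a'}\in I$ hold simultaneously with probability at most $|I|^{-\operatorname{rk}Q}\le(3/q)^{\operatorname{rk}Q}$. Here we used $q\le n$.

Expand a term of (7) by the first formula in (5). By subadditivity of rank, each product of moments has absolute value at most $6^rq^{-v}\prod_{F\in\pi}|F|!$. The coefficients have total absolute value at most $2^{|\pi|}(|\pi|+1)!\le4^r|\pi|!$. Summing over $\pi$ with the second formula in (5) gives
$$|\kappa_r(H)|\le48^r\,r!\,q^{-v}.$$

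There are at most $m^vr^{2r}$ relevant lists with $v$ training vertices. Therefore
$$\frac{\|\kappa_r\|}{r!}\le48^rr^r\Big(\sum_{v=1}^r\frac{m^v}{q^{2v}}\Big)^{1/2}\le48\,\frac{\sqrt m}q\,(CrR)^{r-1}\le48\,\frac{\sqrt m}q\,b^{r-1}.$$
This completes the proof. ∎

## D Proof of Part 2 of Theorem 6.1

With $w^*$ as in Appendix A.1, every sample satisfies $y=w^*\cdot\tilde x$. Let $\hat\Sigma=m^{-1}\sum_{a\ge1}\tilde x_a\tilde x_a^\top$. Starting from $w_0=0$, run gradient descent for least squares:
$$w_{t+1}=w_t-\frac{\eta_t}m\sum_{a=1}^m(w_t\cdot\tilde x_a-y_a)\tilde x_a .$$
By Lemma 3.1, $f=w_D\cdot\tilde x_0$ is a polynomial of degree at most $D$ in $G$. The error vector is $w^*-w_D=P(\hat\Sigma)w^*$, where $P(\mu)=\prod_{t<D}(1-\eta_t\mu)$.

Apply (T2) to the whitened samples, whose squared norms are given by Lemma 3.1. Except with probability $2n(q+1)e^{-m/(12n(q+1))}$, we have $\Sigma/2\preceq\hat\Sigma\preceq3\Sigma/2$. Let $\mu_1=(1-1/n)/q$. On this event, the nonzero eigenvalues of $\hat\Sigma$ lie in
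$$\Big[\frac{\mu_1}2,\frac{3\mu_1}2\Big]\cup\Big[\frac1{4n},\frac3{2n}\Big].$$

Use $T$ cycles, each consisting of $k=\lceil\log_2(2n)\rceil$ steps of size $1/\mu_1$ and one step of size $n$. A cycle contributes the factor $(1-\mu/\mu_1)^k(1-n\mu)$ to $P$. On the first interval its absolute value is at most $2^{-k}n\le1/2$. On the second it is at most $3/4$, since $\mu/\mu_1\le2$ there for $n\ge4$. As $w^{*\top}\hat\Sigma w^*=1$, the squared test error on this event is
$$(w^*-w_D)^\top\Sigma(w^*-w_D)\le2(3/4)^{2T}.$$

Outside the event, we still have $\|\hat\Sigma\|\le n$ and $\eta_t\le2n$, so the squared error is $n^{O(D)}$. If $m\ge CnqD\log n$, this case contributes at most $1/n$ to the expectation. Taking $T=O(\log(2/\varepsilon))$ gives $D=T(k+1)=O_\varepsilon(\log n)$ and proves the claim. ∎
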